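# A short proof of the error bounds for low-rank approximation via the subsampled randomized Fourier transform

Claude

*Autonomous unpublished manuscript*

**Abstract**

Woolfe, Liberty, Rokhlin, and Tygert approximate a complex $m\times n$ matrix $A$ by a matrix $Z$ of rank at most $k$, using two independent subsampled randomized Fourier transforms with $l<\min\{m,n\}$ rows. Their main estimate assumes that $l$ is at least a constant times $k^2$ divided by the permitted probability of failure. It bounds the spectral norm $\|A-Z\|$ by a constant times $\sqrt{\max\{m,n\}}\,\sigma_{k+1}$, where $\sigma_{k+1}$ is the $(k+1)$st greatest singular value of $A$. We give a short, elementary proof under the same hypotheses, with a smaller constant and a smaller probability of failure. We also recover their bound for the interpolative decomposition.

The proof rests on two lemmas. The first is Parseval's identity for products of entries of the transform. The second bounds the norm of any matrix by the norm of its transform and its distance from a fixed subspace. Applying the second lemma to the residual yields each error bound. The argument also repairs a step of the original proof in which a subspace depending on the transform is treated as fixed.

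*Keywords:* Randomized; Algorithm; Low rank; Matrix; SVD; Interpolative decomposition; Fourier transform

## 1. Introduction

A low-rank approximation to a large matrix can be computed from the product of that matrix with a small random one. The algorithm of [15] takes the random factor to be a subsampled randomized Fourier transform (SRFT), so that the fast Fourier transform delivers the product. Random matrices of this kind go back to [1], and their use in linear algebra to [11].

The main result of [15] is the following. Suppose that $A$ is a complex $m\times n$ matrix, $N=\max\{m,n\}$, $\alpha$ and $\beta$ are real numbers greater than 1, and $k$ and $l$ are positive integers with

$$\min\{m,n\}>l\geqslant\frac{\alpha^2\beta}{(\alpha-1)^2}(2k)^2. \tag{1}$$

Then the algorithm of Section 5.2 below, run with two independent SRFTs of $l$ rows, returns a singular value decomposition (SVD) of a matrix $Z$ of rank at most $k$ such that

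$$\|A-Z\|\leqslant 2\bigl(\sqrt{2\alpha-1}+1\bigr)\bigl(\sqrt{\alpha N+1}+\sqrt{\alpha N}\bigr)\sigma_{k+1} \tag{2}$$

with probability at least $1-\frac3\beta$. This is formula (190) of [15]. Its formulae (172) and (197) are companion bounds for the interpolative decomposition and for an SVD derived from it, with $k^2$ in place of $(2k)^2$ in (1).

We prove all three bounds. In (2), we replace $2(\sqrt{2\alpha-1}+1)$ with $\sqrt{2\alpha-1}+\frac32$, and the failure probability $\frac3\beta$ with $\frac5{4\beta}$. The derivation in [15] takes the nine lemmas and about 120 numbered formulae of its Section 4, as well as several preliminary lemmas. Two observations replace that material.

1. The products of two distinct entries from one row of the SRFT form, after scaling, an orthonormal family of random variables. The second moment that the proof needs is therefore a sum of squared coefficients (Lemma 4.1).
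2. One pair of inequalities, valid for all matrices simultaneously, compares a matrix with its transform (Lemma 4.2). The algorithms make the transform of the residual small, so these inequalities make the residual small. No approximate inverse of the SRFT has to be constructed, and no separate theory of randomized least squares is needed.

Since the inequalities hold for all matrices at once, they apply to matrices that depend on the SRFT. This closes a gap in the original derivation of (2) (see Remark 5.3).

Several ingredients have precedents. Bounding a second moment and applying the Markov inequality is the strategy of [15], and Theorem 3 of [10] follows it for sparse matrices. Both papers compute the moment entry by entry, with separate cases. The first inequality of Lemma 4.2 is a version of the robust null space property of compressed sensing, which is known to follow from a lower isometry bound (see [2]). It takes over the role of Lemma 4.6 in [15]. Testing a least-squares minimizer against a convenient competitor is the argument of [11], also used in [15]. Our contribution is the evaluation of the moment by orthonormality and the reduction of the whole analysis to Lemma 4.2.

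Later analyses obtain different guarantees with heavier tools. The standard one combines a structural bound involving a pseudoinverse [9, Theorem 9.1] with convex concentration and the matrix Chernoff inequality [13] (see also [3]). It needs $l$ of order $(k+\log m)\log k$. This improves on (1) for large $k$, but does not cover (1) when $k$ is fixed and $m$ is large. For the Walsh–Hadamard transform, [6] removes the $\log m$ by means of higher moments. Related two-sided algorithms are analyzed in [14] for Gaussian matrices, and in [4] in the Frobenius norm. Our error analysis uses none of these results. Its tools are Parseval's identity, the Markov inequality, and the optimality of the truncated SVD.

The remainder is arranged as follows: Section 2 fixes notation. Section 3 recalls facts from linear algebra. Section 4 proves the two lemmas. Section 5 states the algorithms and derives their accuracy and costs. Section 6 discusses extensions and limitations.

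## 2. Notation

This section fixes the symbols used below.

All matrices are complex, and arithmetic is exact. We write $\mathbf 1$ for an identity matrix, $M^*$ for the adjoint of $M$, $\|M\|$ for its spectral norm, $\|M\|_F$ for its Frobenius norm, and $\sigma_j(M)$ for its $j$th greatest singular value. The matrix to be approximated is always $A$, and $\sigma_{k+1}$ abbreviates $\sigma_{k+1}(A)$. For a subspace $\mathcal V$ of $\mathbb C^m$ with orthogonal projector $\Pi$, and a matrix $M$ with $m$ rows, we set

$$\operatorname{dist}(M,\mathcal V)=\|(\mathbf 1-\Pi)M\|.$$

For $l<m$, the $l\times m$ SRFT is the random matrix $\mathcal R$ with entries

$$\mathcal R_{ra}=\frac1{\sqrt l}\,e^{-2\pi i(s_r-1)(a-1)/m}\,d_a. \tag{3}$$

Here $s_1,\dots,s_l$ are uniform on $\{1,\dots,m\}$, $d_1,\dots,d_m$ are uniform on the unit circle, and all of these variables are independent. This is the matrix of [15] divided by $\sqrt l$, a scaling that does not affect the output of the algorithms. Each column of $\mathcal R$ is a unit vector, so every realization satisfies

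$$\|\mathcal R\|\leqslant\|\mathcal R\|_F=\sqrt m. \tag{4}$$

## 3. Preliminaries

This section records two consequences of the SVD, and specifies a deterministic subroutine.

Fix an SVD of the $m\times n$ matrix $A$, and let $A_k$ be its truncation to the $k$ leading terms. Then $\|A-A_k\|=\sigma_{k+1}$, and no matrix of rank at most $k$ is closer to $A$ (see, for example, [7]).

**Observation 3.1.** Suppose that $k<l<\min\{m,n\}$. Since $\mathcal RA_k$ has rank at most $k$, (4) gives

$$\sigma_{k+1}(\mathcal RA)\leqslant\|\mathcal R(A-A_k)\|\leqslant\sqrt m\,\sigma_{k+1}. \tag{5}$$

Suppose further that a subspace $\mathcal V$ contains the $k$ leading left singular vectors of $A$ and the columns of a matrix $H$. Then $(\mathbf 1-\Pi)(AG-H)=(\mathbf 1-\Pi)(A-A_k)G$ for every matrix $G$ of compatible size, so

$$\operatorname{dist}(AG-H,\mathcal V)\leqslant\|G\|\,\sigma_{k+1}. \tag{6}$$

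The next observation describes the routine called in Section 5.1. It is not needed for (2).

**Observation 3.2.** Suppose that $Y$ is an $l\times n$ matrix, $k<l<n$, and $f=\sqrt{4k(n-k)+1}$. The strong rank-revealing QR factorization [5,8] produces, in $\mathcal O(kln\log n)$ operations, an $n\times k$ matrix $J$ and a $k\times n$ matrix $P$ with the following properties. The columns of $J$ are distinct columns of $\mathbf 1$. The matrix $P$ has the $k\times k$ identity among its columns, and has no entry of modulus above 2. Finally,

$$\|P\|\leqslant f,\qquad \|Y-YJP\|\leqslant f\,\sigma_{k+1}(Y). \tag{7}$$

## 4. Mathematical apparatus

This section contains the two lemmas from which all of the error bounds follow.

### 4.1. A second moment

The first lemma says that, in the mean-square sense, the SRFT nearly preserves the orthonormality of a few fixed vectors.

**Lemma 4.1.** *Suppose that $\mathcal R$ is the $l\times m$ SRFT, and $U$ is a fixed $m\times p$ matrix with orthonormal columns. Then,*

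$$\mathbf E\,\|U^*\mathcal R^*\mathcal RU-\mathbf 1\|_F^2\leqslant\frac{p^2}{l}. \tag{8}$$

**Proof.** For $1\leqslant r\leqslant l$ and distinct $a,b\in\{1,\dots,m\}$, put

$$\chi_{rab}=l\,\overline{\mathcal R_{ra}}\,\mathcal R_{rb}=\overline{d_a}\,d_b\,e^{2\pi i(s_r-1)(a-b)/m}.$$

These random variables are orthonormal. Indeed, each has modulus 1. If $(a,b)\ne(a',b')$, then $\chi_{rab}\overline{\chi_{r'a'b'}}$ is a nonconstant monomial in $d_1^{\pm1},\dots,d_m^{\pm1}$, and averaging over $d_1,\dots,d_m$ gives 0. If $(a,b)=(a',b')$ and $r\ne r'$, then averaging over $s_r$ gives 0.

Let $u_a$ be the $a$th column of $U^*$. The diagonal entries of $\mathcal R^*\mathcal R$ equal 1, so

$$U^*\mathcal R^*\mathcal RU-\mathbf 1=U^*(\mathcal R^*\mathcal R-\mathbf 1)U=\frac1l\sum_{r=1}^l\sum_{a\ne b}\chi_{rab}\,u_au_b^*. \tag{9}$$

By Parseval's identity, the left-hand side of (8) equals

$$\frac1l\sum_{a\ne b}\|u_a\|^2\|u_b\|^2\leqslant\frac{\|U\|_F^4}{l}=\frac{p^2}l.\qquad\square$$

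### 4.2. Comparison of a matrix with its transform

The second lemma says that $\|M\|$ and $\|\mathcal RM\|$ control each other, up to the distance of $M$ from a fixed subspace. Only the subspace must be chosen in advance; $M$ may depend on $\mathcal R$.

**Lemma 4.2.** *Suppose that $\alpha>1$, $\mathcal R$ is the $l\times m$ SRFT, and $\mathcal V$ is a fixed subspace of $\mathbb C^m$ of dimension at most $p$. Then, outside an event of probability at most $\frac{\alpha^2p^2}{(\alpha-1)^2l}$, every matrix $M$ with $m$ rows satisfies*

$$\|M\|\leqslant\sqrt\alpha\,\|\mathcal RM\|+\sqrt{\alpha m+1}\,\operatorname{dist}(M,\mathcal V) \tag{10}$$

*and*

$$\|\mathcal RM\|\leqslant\sqrt{2-\tfrac1\alpha}\,\|M\|+\sqrt m\,\operatorname{dist}(M,\mathcal V). \tag{11}$$

**Proof.** Let the columns of $U$ be an orthonormal basis of $\mathcal V$. By (8) and the Markov inequality, $\|U^*\mathcal R^*\mathcal RU-\mathbf 1\|\leqslant1-\frac1\alpha$ outside an event of the stated probability. In that case,

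$$\tfrac1\alpha\|v\|^2\leqslant\|\mathcal Rv\|^2\leqslant\bigl(2-\tfrac1\alpha\bigr)\|v\|^2\quad\text{for all }v\in\mathcal V. \tag{12}$$

Put $M_0=UU^*M$ and $\delta=\|M-M_0\|=\operatorname{dist}(M,\mathcal V)$. By (4), $\|\mathcal RM\|$ and $\|\mathcal RM_0\|$ differ by at most $\sqrt m\,\delta$. The upper bound in (12) and $\|M_0\|\leqslant\|M\|$ now give (11).

The lower bound in (12) gives $\|M_0\|\leqslant\sqrt\alpha\,\|\mathcal RM\|+\sqrt{\alpha m}\,\delta$. The ranges of $M_0$ and $M-M_0$ are orthogonal, so $\|M\|^2\leqslant\|M_0\|^2+\delta^2$. Now (10) follows from the triangle inequality in the plane, $\sqrt{(x+y)^2+\delta^2}\leqslant x+\sqrt{y^2+\delta^2}$, with $x=\sqrt\alpha\,\|\mathcal RM\|$ and $y=\sqrt{\alpha m}\,\delta$. $\square$

## 5. Description of the algorithm

This section recalls the three procedures of [15], bounds their errors, and counts their operations. Throughout, $A$ is a fixed $m\times n$ matrix, $k$ and $l$ are positive integers with $k<l<\min\{m,n\}$, and $\alpha$ and $\beta$ are real numbers greater than 1.

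### 5.1. Interpolative decomposition

The first procedure approximates $A$ by $BP$, where $B$ consists of $k$ columns of $A$. It has three steps:

1. Draw an $l\times m$ SRFT $\mathcal R$, and form $Y=\mathcal RA$.
2. Obtain $J$ and $P$ from $Y$ as in Observation 3.2.
3. Set $B=AJ$.

The following theorem is formula (172) of [15].

**Theorem 5.1.** *Suppose that $l\geqslant\frac{\alpha^2\beta}{(\alpha-1)^2}k^2$, and let $f=\sqrt{4k(n-k)+1}$. Then, with probability at least $1-\frac1\beta$,*

$$\|A-BP\|\leqslant\bigl(f\sqrt{\alpha m}+(f+1)\sqrt{\alpha m+1}\bigr)\sigma_{k+1}. \tag{13}$$

**Proof.** Let $\mathcal V$ be the span of the $k$ leading left singular vectors of $A$. Then (10) holds with probability at least $1-\frac1\beta$. Apply it to $M=A-BP=A(\mathbf 1-JP)$. By (7) and (5), $\|\mathcal RM\|=\|Y-YJP\|\leqslant f\sqrt m\,\sigma_{k+1}$. By (6) and (7), $\operatorname{dist}(M,\mathcal V)\leqslant(1+f)\sigma_{k+1}$. $\square$

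### 5.2. Singular value decomposition

The second procedure is the subject of (2). We group its ten steps in [15] into four:

1. Draw independent SRFTs $\mathcal R$ and $\tilde{\mathcal R}$ of sizes $l\times m$ and $l\times n$. Form $Y=\mathcal RA$ and $\tilde Y=\tilde{\mathcal R}A^*$.
2. From an SVD of $Y$, form the $n\times k$ matrix $Q$ of its $k$ leading right singular vectors. From an SVD of $\tilde Y$, form the corresponding $m\times k$ matrix $P$. Thus $P$ is a function of $\tilde Y$ alone, and

$$\|Y-YQQ^*\|\leqslant\sigma_{k+1}(Y),\qquad\|\tilde Y-\tilde YPP^*\|\leqslant\sigma_{k+1}(\tilde Y). \tag{14}$$

3. Find any $k\times k$ matrix $X$ minimizing $\|YQ-\mathcal RPX\|$. (The ordinary least-squares solution is one.)
4. Compute an SVD $X=U^X\Sigma(V^X)^*$, and set $U=PU^X$ and $V=QV^X$.

The matrices $U$ and $V$ have orthonormal columns, and $U\Sigma V^*=PXQ^*$. The following theorem implies (2).

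**Theorem 5.2.** *Suppose that $l\geqslant\frac{\alpha^2\beta}{(\alpha-1)^2}(2k)^2$, and let $N=\max\{m,n\}$. Then, with probability at least $1-\frac5{4\beta}$,*

$$\|A-U\Sigma V^*\|\leqslant\bigl(\sqrt{2\alpha-1}+\tfrac32\bigr)\bigl(\sqrt{\alpha N+1}+\sqrt{\alpha N}\bigr)\sigma_{k+1}. \tag{15}$$

**Proof.** First, apply Lemma 4.2 to $\tilde{\mathcal R}$ and the span of the $k$ leading left singular vectors of $A^*$. The exceptional event has probability at most $\frac1{4\beta}$. Take $M=A^*(\mathbf 1-PP^*)$. By (14) and Observation 3.1 for $A^*$, we have $\|\tilde{\mathcal R}M\|\leqslant\sqrt n\,\sigma_{k+1}$, and the distance of $M$ from that span is at most $\sigma_{k+1}$. Hence (10) gives

$$\|A-PP^*A\|\leqslant\bigl(\sqrt{\alpha n}+\sqrt{\alpha n+1}\bigr)\sigma_{k+1}. \tag{16}$$

Next, condition on $\tilde{\mathcal R}$, which fixes $P$. Apply Lemma 4.2 to $\mathcal R$ and the subspace $\mathcal V$ spanned by the columns of $P$ and the $k$ leading left singular vectors of $A$. Since $\dim\mathcal V\leqslant2k$, the exceptional event has probability at most $\frac1\beta$. By (6), both $A-PP^*A$ and $A-PXQ^*$ are within distance $\sigma_{k+1}$ of $\mathcal V$. Moreover,

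$$\begin{aligned}
\|\mathcal R(A-PXQ^*)\|&\leqslant\|Y-YQQ^*\|+\|YQ-\mathcal RPX\|\\
&\leqslant\sqrt m\,\sigma_{k+1}+\|\mathcal R(A-PP^*A)Q\|\\
&\leqslant2\sqrt m\,\sigma_{k+1}+\sqrt{2-\tfrac1\alpha}\,\|A-PP^*A\|.
\end{aligned}$$

The second line uses (14), (5), and the comparison of the minimizer $X$ with $P^*AQ$. The third line uses $\|Q\|=1$ and (11). Therefore, (10) gives

$$\|A-PXQ^*\|\leqslant\sqrt{2\alpha-1}\,\|A-PP^*A\|+\bigl(2\sqrt{\alpha m}+\sqrt{\alpha m+1}\bigr)\sigma_{k+1}. \tag{17}$$

Inserting (16), and noting that $2\sqrt{\alpha m}+\sqrt{\alpha m+1}\leqslant\frac32\bigl(\sqrt{\alpha N}+\sqrt{\alpha N+1}\bigr)$, we obtain (15). $\square$

**Remark 5.3.** In [15], the counterpart of (17) is deduced from Lemma 4.10 there, whose proof needs $\mathcal R$ to be nearly isometric on the span of the columns of $P$ and $AQ$. That property is proved only for subspaces independent of $\mathcal R$, whereas $Q$ is computed from $\mathcal RA$.

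The property can in fact fail with probability 1. Take $A=\mathbf 1$ and $m=n\geqslant2l$. The first column of $AQ$ is then a leading right singular vector of $\mathcal R$. Each row of $\mathcal R$ has norm $\sqrt{m/l}$, so $\mathcal R$ stretches this column by at least $\sqrt2$. Formula (152) of [15] allows at most $\sqrt{2-1/\alpha}$ in our scaling. The subspace $\mathcal V$ in the proof above does not involve $Q$, so the difficulty does not arise.

### 5.3. Singular value decomposition by means of the interpolative decomposition

The third procedure starts from the matrices $B$ and $P$ of Section 5.1. It factors $P=LQ^*$ by a QR decomposition of $P^*$, computes an SVD $BL=U\Sigma W^*$, and sets $V=QW$. Then $U\Sigma V^*=BLQ^*=BP$. Under the hypothesis of Theorem 5.1, $\|A-U\Sigma V^*\|$ therefore obeys the bound (13) with probability at least $1-\frac1\beta$. This is formula (197) of [15].

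### 5.4. Costs

For completeness, we confirm the operation counts, using the pruned Fourier transform of [12,15]. As in [15], this count assumes that the prime factors of $m$ and $n$ are bounded by a constant.

Under this assumption, $m=qt$ for integers $q$ and $t$ with $l\leqslant q=\mathcal O(l)$. With indices starting at 0,

$$\sum_{c=0}^{m-1}e^{-2\pi ijc/m}v_c=\sum_{b=0}^{t-1}e^{-2\pi ijb/m}\sum_{a=0}^{q-1}e^{-2\pi ija/q}v_{ta+b}.$$

The inner sums for all $j$ and $b$ come from $t$ fast Fourier transforms of length $q$, at a cost of $\mathcal O(m\log l)$. The outer sums for $l$ values of $j$ cost $\mathcal O(lt)=\mathcal O(m)$. Hence $Y$, $\tilde Y$, and $\mathcal RP$ together cost $\mathcal O(mn\log l)$.

Apart from Observation 3.2, the remaining steps are standard factorizations and products of matrices with one dimension at most $l$ (see [7]). The totals agree with those of [15]:

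- Section 5.1 costs $\mathcal O(mn\log l+kln\log n)$.
- Section 5.2 costs $\mathcal O(mn\log l+l^2(m+n))$.
- Section 5.3 costs $\mathcal O(mn\log l+kln\log n+k^2m)$.

## 6. Conclusions and generalizations

The three error bounds of [15] follow from one application of Parseval's identity and one comparison between a matrix and its transform. Like the original bounds, Theorems 5.1 and 5.2 require $l>k^2$. They do not explain the good accuracy observed in [15] with $l=k+8$.

The proofs use only two properties of the random matrix, namely (4) and (12). This has two consequences.

1. The experiments of [15] draw $s_1,\dots,s_l$ without replacement, a case that its analysis does not treat. In this case the $\chi_{rab}$ with different pairs $(a,b)$ remain orthogonal, while $\mathbf E\,\chi_{rab}\overline{\chi_{r'ab}}=-\frac1{m-1}$ for $r\ne r'$. The second moment of (9) is multiplied by $\frac{m-l}{m-1}\leqslant1$, so (8) still holds. The rows of $\mathcal R$ are now orthogonal, so $\|\mathcal R\|=\sqrt{m/l}$. Theorems 5.1 and 5.2 therefore hold for this variant under the same hypotheses, with $m/l$ in place of $m$ in (13), $N/l$ in place of $N$ in (15), and $f$ unchanged. The same order $\sqrt{N/l}$ appears in [9, Theorem 11.2] for the projection onto the whole sketch.
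2. The quadratic condition on $l$ enters only through the probability of (12). Any sharper estimate of that probability, such as those of [6,13] for the Walsh–Hadamard transform, can be used with the same deterministic argument and the corresponding bound on $\|\mathcal R\|$.
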